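\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\T{\mathbb{T}}
\def\bE{\mathbf{E}}
\def\sH{\mathsf{H}}
\def\cN{\mathcal{N}}
\def\ri{\mathrm{i}}
\def\var{\mathrm{var}}
\def\vol{\mathrm{vol}}
\def\tr{\operatorname{tr}}
\def\Ran{\operatorname{Ran}}
\def\rank{\operatorname{rank}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\bra{\langle}
\def\ket{\rangle}

\begin{document}

\title{Class I hyperuniformity of stationary Hermitian determinantal point processes and extremal properties of the Heisenberg family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

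\begin{abstract}
Matsui, Katori and Shirai proved that the Heisenberg determinantal point process (DPP) on $\C^D$ is hyperuniform of Class I, and expanded its number variance in large balls. We study the same questions for an arbitrary DPP on $\R^d$ with a translation-invariant law and a continuous Hermitian kernel. Such a DPP is in Class I if and only if $d=2D$ is even and it is a linear image of a Weyl--Heisenberg ensemble with finitely many window functions in the Shubin class $Q^{1/2}$. For odd $d$ the number variance is at least of order $R^{d-1}\log R$. The asymptotic expansion extends to the Class I processes, up to an order given by the regularity of the window functions. At fixed density and for every $D$, its leading coefficient is at least $2\pi/e^2=0.850\ldots$ times the Heisenberg value, and the modulus of its second coefficient is minimized only by the Heisenberg DPP, up to orthogonal maps. Among ensembles with one window function and among unions of Landau levels, the Heisenberg DPP minimizes the modulus of every coefficient. Whether $2\pi/e^2$ can be replaced by $1$ in general is left open.
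\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Let $\Xi=\sum_i\delta_{X_i}$ be a simple point process on $\R^d$, $d\in\N$, and let $\Xi(\Lambda)$ be the number of its points in a bounded Borel set $\Lambda$. The process is \textit{stationary} if its law is invariant under all translations. In that case $\bE[\Xi(\Lambda)]=\rho\,\vol(\Lambda)$ with a constant density $\rho$. Density fluctuations at scale $R$ are measured by
\[
V(R):=\frac{\var[\Xi(\B_R)]}{\bE[\Xi(\B_R)]},\qquad \B_R:=\{x\in\R^d:|x|<R\}.
\]
One calls $\Xi$ \textit{hyperuniform} if $V(R)\to0$ as $R\to\infty$. Following Torquato \cite{Tor18}, it is in \textit{Class I} if $\var[\Xi(\B_R)]\asymp R^{d-1}$, and in \textit{Class II} if $\var[\Xi(\B_R)]\asymp R^{d-1}\log R$.

A \textit{determinantal point process} (DPP) with kernel $K$ has the correlation functions $\det[K(x_i,x_j)]_{i,j=1}^n$, $n\in\N$ \cite{Sos00,ST03}. We always refer them to the Lebesgue measure. The sine process and the Fermi-sphere processes, which exist in every dimension, are in Class II \cite{TSZ08}. The Ginibre process on $\C$ is in Class I \cite{Shi06}. It is the case $D=1$ of the \textit{Heisenberg DPP} $\Xi_{\sH_D}$ on $\C^D\simeq\R^{2D}$, which has density $\pi^{-D}$ and kernel
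\[
K_{\sH_D}(x,y)=\pi^{-D}e^{x\cdot\overline y-|x|^2/2-|y|^2/2},\qquad x\cdot\overline y:=\sum_{j=1}^Dx_j\overline{y_j}.
\]
The main theorem of Matsui, Katori and Shirai \cite{MKS21} states that $\Xi_{\sH_D}$ is in Class I for every $D$, with the asymptotic expansion
\begin{equation}\label{eqn:MKS}
V(R)\sim\frac{D}{\sqrt\pi}\sum_{k=0}^\infty\frac{(-1)^k\alpha_k(D)}{(2k+1)k!\,2^{4k}}R^{-2k-1},
\qquad
\alpha_k(D):=\prod_{l=-k+1}^k(2D+2l-1).
\end{equation}

Other sufficient conditions for Class I are known. Shirai \cite{Shi15} treated the planar Landau levels and DPPs with a suitably decaying radial pair correlation. Abreu, Pereira, Romero and Torquato \cite{APRT17} treated Weyl--Heisenberg ensembles with one sufficiently regular window function. Katori \cite{Kat22} found the leading coefficient in polydisks for the higher-level extensions of the Heisenberg family, and more general observation domains are considered in \cite{LMO24}. The present paper gives a necessary and sufficient condition for Class I, extends (\ref{eqn:MKS}) to the processes which satisfy it, and compares their coefficients with those of (\ref{eqn:MKS}). Our standing assumption is the following.

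\begin{description}
\item[(S)] $\Xi$ is a stationary DPP on $\R^d$ of density $\rho>0$, with a continuous kernel satisfying $\overline{K(x,y)}=K(y,x)$.
\end{description}

\noindent
No invariance or decay is imposed on $K$ itself. Under {\bf (S)} we put
\[
p(z):=\frac{|K(z,0)|^2}{\rho},\qquad m_r:=\int_{\R^d}|z|^rp(z)\,dz\in(0,\infty],\quad r\ge0.
\]
These depend only on the first two correlation functions of $\Xi$. When $d=2D$, a dilation makes $\rho=\pi^{-D}$, and with this normalization we define
\begin{equation}\label{eqn:mu}
\mu_k:=\frac{\Gamma(D)}{\Gamma(D+k+1/2)}\,m_{2k+1},\qquad k\in\N_0:=\{0,1,2,\dots\}.
\end{equation}
For $\Xi_{\sH_D}$ we have $p(z)=\pi^{-D}e^{-|z|^2}$, and $\mu_k=1$ for all $k$.

For $w=w_{\rm R}+\ri w_{\rm I}\in\C^D$, the \textit{Weyl operator} on $L^2(\R^D)$ is
\[
(W(w)g)(\zeta):=e^{2\ri w_{\rm I}\cdot\zeta-\ri w_{\rm R}\cdot w_{\rm I}}g(\zeta-w_{\rm R}).
\]
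For a trace class operator $A$ we write $\chi_A(w):=\tr(AW(w))$. The \textit{Shubin class} $Q^s$ consists of the $g\in L^2(\R^D)$ with $\int|\zeta|^{2s}(|g(\zeta)|^2+|\widehat g(\zeta)|^2)d\zeta<\infty$, where $\widehat g$ is the Fourier transform.

\begin{df}\label{df:WH}
Let $P$ be an orthogonal projection of rank $N\in\N$ on $L^2(\R^D)$, and let $M$ be an invertible real-linear map of $\R^{2D}\simeq\C^D$. The Weyl--Heisenberg ensemble $\Xi_{P,M}$ of rank $N$ is the DPP with kernel
\[
K_{P,M}(x,y):=\frac{|\det M|}{\pi^D}\,e^{\ri\Im(Mx\cdot\overline{My})}\chi_P(Mx-My).
\]
The elements of $\Ran P$ are called its window functions.
\end{df}

This is a projection kernel, and $\Xi_{P,M}$ satisfies {\bf (S)} with $\rho=N|\det M|/\pi^D$. The ensembles of \cite{APRT17,Kat22} have rank one. The window function $G(\zeta)=(2/\pi)^{D/4}e^{-|\zeta|^2}$ with $M=I$ gives $\Xi_{\sH_D}$. We call $\Xi_{P,M}$ a \textit{union of Landau levels} if $M$ is a positive multiple of $I$ and $P$ is a finite sum of eigenprojections of the harmonic oscillator $\cN:=|\zeta|^2-\Delta/4-D/2$. For $D=1$ these include the infinite polyanalytic Ginibre ensembles \cite{HH13}.

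The first result is a normal form for the kernel.

\begin{prop}\label{thm:normal}
Assume {\bf (S)}. There are a real alternating bilinear form $B$ on $\R^d$ and continuous functions $b$ and $\kappa$, with $|b|=1$, such that
\begin{equation}\label{eqn:normal}
K(x,y)=\overline{b(x)}\,e^{\ri B(x,y)}\kappa(x-y)\,b(y).
\end{equation}
If $K$ is real-valued, one can take $B=0$. Moreover, the following hold.
\begin{description}
\item[\rm(i)] If $B$ is nondegenerate and $\Xi$ is hyperuniform, then $\Xi$ is a Weyl--Heisenberg ensemble of finite rank.
\item[\rm(ii)] If $B$ is degenerate, then for every bounded Borel set $\Omega$ of positive volume,
\begin{equation}\label{eqn:log}
\liminf_{R\to\infty}\frac{\var[\Xi(R\Omega)]}{R^{d-1}\log R}>0.
\end{equation}
\end{description}
\end{prop}

\begin{rem}
Covariance of $K$ under translations up to a gauge factor is sometimes taken as a hypothesis, as in \cite[Section 4.3]{Bjo26}. Here it is deduced from the invariance of the law. The proof uses cycle products, the usual tool for comparing kernels with equal principal minors \cite{Loe86,Ste21}, and Bargmann's description of the multipliers of $\R^d$ \cite{Bar54}.
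\end{rem}

\begin{thm}\label{thm:class}
Assume {\bf (S)}.
\begin{description}
\item[\rm(i)] The following are equivalent.
\begin{description}
\item[\rm(a)] $\Xi$ is in Class I.
\item[\rm(b)] $\liminf_{R\to\infty}R^{1-d}\var[\Xi(\B_R)]<\infty$.
\item[\rm(c)] $d=2D$ is even, and $\Xi$ has the law of some $\Xi_{P,M}$ with $\Ran P\subset Q^{1/2}$.
\end{description}
\item[\rm(ii)] If $d$ is odd, or if $K$ is real-valued, then (\ref{eqn:log}) holds for every bounded Borel set $\Omega$ of positive volume.
\item[\rm(iii)] Let $\Xi=\Xi_{P,M}$ have density $\pi^{-D}$, and let $n\in\N_0$. Then $\mu_n<\infty$ if and only if $\Ran P\subset Q^{n+1/2}$. In that case, as $R\to\infty$,
\begin{equation}\label{eqn:exp}
V(R)=\frac{D}{\sqrt\pi}\sum_{k=0}^n\frac{(-1)^k\alpha_k(D)}{(2k+1)k!\,2^{4k}}\,\mu_kR^{-2k-1}+o(R^{-2n-1}).
\end{equation}
\end{description}
\end{thm}

\begin{rem}
For $\Xi_{\sH_D}$, formula (\ref{eqn:exp}) is (\ref{eqn:MKS}). That a finite first moment of $p$ gives a projection DPP a variance of surface order is known \cite{APRT17,Shi15}, and expanding the intersection volume of two balls is a standard device \cite{TS03}. The substance of Theorem \ref{thm:class} is the implication (b)$\Rightarrow$(c) and the obstruction (ii), which appear to be new. For kernels of convolution type the logarithmic factor is familiar \cite{GK06,TSZ08}. The Fermi-sphere processes show that the order in (\ref{eqn:log}) cannot be raised in any dimension.
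\end{rem}

The next theorem locates the constants of (\ref{eqn:MKS}) within the whole class {\bf (S)}. We say that $\Xi$ is \textit{congruent} to $\Xi_{\sH_D}$ if it has the law of the image of $\Xi_{\sH_D}$ under an orthogonal map of $\R^{2D}$.

\begin{thm}\label{thm:ext}
Let $D\in\N$, and assume {\bf (S)} with $d=2D$ and $\rho=\pi^{-D}$.
\begin{description}
\item[\rm(i)] The limit $C_0:=\lim_{R\to\infty}RV(R)$ exists in $(0,\infty]$, and
\begin{equation}\label{eqn:C0}
C_0\ge\frac{2\pi}{e^2}\cdot\frac{D}{\sqrt\pi}.
\end{equation}
\item[\rm(ii)] If $\Xi$ is in Class I, then $C_1:=\lim_{R\to\infty}R^2(C_0-RV(R))$ exists in $(0,\infty]$, and
\begin{equation}\label{eqn:C1}
C_1\ge\frac{D(4D^2-1)}{48\sqrt\pi}.
\end{equation}
Equality holds if and only if $\Xi$ is congruent to $\Xi_{\sH_D}$.
\item[\rm(iii)] Suppose that $\Xi$ is a Weyl--Heisenberg ensemble of rank one, or a union of Landau levels. Then $\mu_k\ge1$ for every $k\in\N_0$, and in particular $C_0\ge D/\sqrt\pi$. For each $k$, we have $\mu_k=1$ if and only if $\Xi$ is congruent to $\Xi_{\sH_D}$.
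\end{description}
\end{thm}

Part (ii) contains a converse to the theorem of \cite{MKS21}: a DPP satisfying {\bf (S)}, with density $\pi^{-D}$, whose variance obeys (\ref{eqn:MKS}) up to $o(R^{-3})$ is congruent to the Heisenberg DPP.

\begin{rem}
Gr\"ochenig and Nicola \cite{GN26}, building on Lieb and Ostrover \cite{LO10}, proved that Gaussians maximize the concentration of the ambiguity function on centered balls. This implies (iii) when $N=1$ and $M$ is orthogonal. The rotation of two copies of the window function in Lemma \ref{thm:rank1} is the beam splitter which they also use. Lemma \ref{thm:second}, used for (ii), is a version of the bound on the quantum metric and the structure factor by the Chern number \cite{Roy14,OF24}. The proof of (i) is a noncommutative analogue of the entropy proof of the Loomis--Whitney inequality (cf.\ \cite{Han78}), with strong subadditivity \cite{LR73} in place of the classical entropy inequality.
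\end{rem}

\begin{rem}
We do not prove that $C_0\ge D/\sqrt\pi$ for all processes satisfying {\bf (S)}. Any gain of one percent in (\ref{eqn:C0}), uniform in $D$, has to use more than the constancy of the density. Indeed, take a lattice of covolume $\pi^D$ in $\R^{2D}$ and put one uniform point in each Voronoi cell, independently. This is a nonstationary DPP of constant density $\pi^{-D}$, with a piecewise constant projection kernel. Averaged over translations of the ball, its variance is given by (\ref{eqn:var}) below, where $p$ is the density of the difference of two independent uniform points of a cell. By \cite{ZF96} the lattices can be chosen so that $m_2\sim2D/e$ as $D\to\infty$. Then $\mu_0\le\sqrt{2/e}+o(1)$, and $\sqrt{2/e}=0.857\ldots$, while $2\pi/e^2=0.850\ldots$.
\end{rem}

Section \ref{sec:prelim} collects facts on variances and on Weyl operators. Section \ref{sec:local} expresses the local number variances through the moments of $p$, and studies these moments for Weyl--Heisenberg ensembles. Proposition \ref{thm:normal} and Theorems \ref{thm:class} and \ref{thm:ext} are proved in Section \ref{sec:proofs}. Appendix \ref{sec:entropy} contains the entropy inequalities needed for (\ref{eqn:C0}).

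\section{Preliminaries}\label{sec:prelim}

\subsection{Correlation functions and variances}

Assume {\bf (S)}. The correlation functions are continuous, so stationarity gives
\begin{equation}\label{eqn:minors}
\det[K(x_i+t,x_j+t)]_{i,j=1}^n=\det[K(x_i,x_j)]_{i,j=1}^n\ge0
\end{equation}
for all $t,x_1,\dots,x_n\in\R^d$. The cases $n=1,2$ give $K(x,x)=\rho$ and $|K(x,y)|^2=\rho\,p(x-y)$. The kernel is positive semidefinite, and hence locally of trace class by Mercer's theorem. A Hermitian, locally trace class kernel defines a DPP if and only if its integral operator satisfies $0\le K\le I$ \cite[Theorem 3]{Sos00}; so these inequalities hold.

For a bounded Borel set $\Lambda$,
\[
\var[\Xi(\Lambda)]=\rho\,\vol(\Lambda)-\int_{\Lambda\times\Lambda}|K(x,y)|^2dx\,dy.
\]
This is nonnegative for all balls, so Fatou's lemma gives $m_0\le1$. We may therefore write
\begin{equation}\label{eqn:var}
\var[\Xi(\Lambda)]=\rho(1-m_0)\vol(\Lambda)+\rho\int_{\R^d}\vol(\Lambda\setminus(\Lambda+z))\,p(z)\,dz.
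\end{equation}

The following elementary lemma will be used both in space and in frequency.

\begin{lem}\label{thm:shift}
If $0\ne f\in L^1(\R^\ell)$, there is $c>0$ such that $\|f-f(\cdot-\xi)\|_1\ge c\min(|\xi|,1)$ for all $\xi\in\R^\ell$.
\end{lem}

\begin{proof}
The function $\omega(\xi):=\|f-f(\cdot-\xi)\|_1$ is subadditive and tends to $2\|f\|_1$ at infinity. Choose $r\ge1$ with $\omega(\xi)\ge\|f\|_1$ for $|\xi|\ge r$. If $0<|\xi|<r$ and $n=\lceil r/|\xi|\rceil$, then $\omega(\xi)\ge\omega(n\xi)/n\ge\|f\|_1|\xi|/(2r)$.
\end{proof}

\subsection{Weyl operators}\label{sec:Weyl}

The facts recalled here can be found in \cite[Chapters 1 and 4]{Fol89}, in a different scaling. The Weyl operators are unitary, and
\begin{equation}\label{eqn:CCR}
W(w)W(w')=e^{\ri\Im(w\cdot\overline{w'})}W(w+w'),\qquad W(w)^*=W(-w).
\end{equation}
If $A$ has finite rank and integral kernel $A(\zeta,\zeta')$, then
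\begin{equation}\label{eqn:chi}
\chi_A(w)=\int_{\R^D}e^{2\ri w_{\rm I}\cdot u}A(u-w_{\rm R}/2,u+w_{\rm R}/2)\,du.
\end{equation}
Hence $A\mapsto\chi_A$ extends to a unitary map from the Hilbert--Schmidt class, with norm $\|\cdot\|_2$, onto $L^2(\C^D,\pi^{-D}dw)$.

Put $a_j=\zeta_j+\frac12\partial/\partial\zeta_j$. Then $[a_j,a_j^*]=1$, $[a_j,W(w)]=w_jW(w)$ and $\cN=\sum_ja_j^*a_j$. For every real-linear map $S$ of $\C^D$ which is symplectic, that is, preserves $\Im(w\cdot\overline{w'})$, there is a unitary $U$ with $U^*W(w)U=W(Sw)$. Thus
\begin{equation}\label{eqn:meta}
\chi_A(Sw)=\chi_{UAU^*}(w).
\end{equation}
For $Sw=e^{-\ri\phi}w$ one may take $U=e^{\ri\phi\cN}$. For $\phi=-\pi/2$ this is the Fourier transform composed with a dilation.

Let $\psi_n$, $n\in\N_0$, be the real normalized eigenfunctions of $\cN$ for $D=1$. Mehler's formula on the diagonal reads
\begin{equation}\label{eqn:Mehler}
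\sum_{n=0}^\infty u^n\psi_n(\xi)^2=\sqrt{\frac{2}{\pi(1-u^2)}}\exp\Big(-2\xi^2\frac{1-u}{1+u}\Big),\qquad0\le u<1.
\end{equation}
For general $D$, the projection $\Pi_n$ onto the eigenvalue $n$ of $\cN$ has rank $\binom{n+D-1}{n}$, and
\begin{equation}\label{eqn:Lag}
\chi_{\Pi_n}(w)=e^{-|w|^2/2}L_n^{(D-1)}(|w|^2).
\end{equation}
Here the Laguerre polynomial $L_n^{(\alpha)}$, $\alpha>-1$, has leading coefficient $(-1)^n/n!$. With respect to $t^\alpha e^{-t}dt$ on $(0,\infty)$, it is orthogonal to all polynomials of lower degree and has squared norm $\Gamma(n+\alpha+1)/n!$ \cite{NIST10}.

\section{Local Number Variances and Moments}\label{sec:local}

\subsection{General formulas}

\begin{lem}\label{thm:ball}
Assume {\bf (S)}.
\begin{description}
\item[\rm(i)] $\Xi$ is hyperuniform if and only if $m_0=1$. The function $RV(R)$ is nondecreasing. Its limit $C_0$ is positive, and is finite if and only if $m_0=1$ and $m_1<\infty$.
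\item[\rm(ii)] Let $d=2D$, $\rho=\pi^{-D}$ and $m_0=1$. Then $C_0=D\mu_0/\sqrt\pi$, and (\ref{eqn:exp}) holds whenever $\mu_n<\infty$. If $\mu_0<\infty$, then
\[
\lim_{R\to\infty}R^2(C_0-RV(R))=\frac{D(4D^2-1)}{48\sqrt\pi}\,\mu_1\in(0,\infty].
\]
\end{description}
\end{lem}

\begin{proof}
The intersection of two balls of equal radius consists of two spherical caps. So (\ref{eqn:var}) becomes
\begin{equation}\label{eqn:V}
V(R)=1-m_0+\int_{\R^d}F\Big(\frac{|z|}{2R}\Big)p(z)\,dz,\quad
F(u):=c_d\int_0^{\min(u,1)}(1-t^2)^{(d-1)/2}dt,
\end{equation}
where $c_d=2\Gamma(d/2+1)/\{\sqrt\pi\,\Gamma((d+1)/2)\}$. Dominated convergence gives $V(R)\to1-m_0$. Since $F$ is concave and $F(0)=0$, the quantity $RF(|z|/2R)$ increases to $c_d|z|/2$. This proves (i), with $C_0=c_dm_1/2$ when $m_0=1$.

Let $d=2D$ and
\[
F_n(u):=c_{2D}\sum_{k=0}^n(-1)^k\binom{D-1/2}{k}\frac{u^{2k+1}}{2k+1}.
\]
Then $|F(u)-F_n(u)|\le Cu^{2n+1}\min(u^2,1)$ for all $u\ge0$. If $m_{2n+1}<\infty$, dominated convergence shows that replacing $F$ by $F_n$ in (\ref{eqn:V}) makes an error $o(R^{-2n-1})$. By (\ref{eqn:mu}),
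\[
c_{2D}\binom{D-1/2}{k}\frac{m_{2k+1}}{2^{2k+1}}
=\frac{D}{\sqrt\pi}\,\frac{\Gamma(D+k+1/2)}{\Gamma(D-k+1/2)}\,\frac{\mu_k}{k!\,2^{2k}}
=\frac{D}{\sqrt\pi}\,\frac{\alpha_k(D)\mu_k}{k!\,2^{4k}}.
\]
This gives the value of $C_0$ and (\ref{eqn:exp}). The last assertion follows from (\ref{eqn:exp}) if $\mu_1<\infty$. If $\mu_1=\infty$ it follows from Fatou's lemma, because $F_0-F\ge0$ and $(F_0(u)-F(u))/u^3$ has a positive limit at $0$.
\end{proof}

When $m_0=1$, the \textit{structure factor} is $\widehat S(\xi)=\int(1-\cos\xi\cdot z)\,p(z)\,dz$.

\begin{lem}\label{thm:window}
Assume {\bf (S)} and $m_0=1$. For every bounded Borel set $\Omega$ of positive volume there is $c>0$ such that
\[
\var[\Xi(R\Omega)]\ge cR^{d-1}\int_{1/R<|\xi|<1}\frac{\widehat S(\xi)}{|\xi|^{d+1}}\,d\xi,\qquad R>1.
\]
\end{lem}

\begin{proof}
Lemma \ref{thm:shift} with $f=1_\Omega$ gives
\[
\vol(R\Omega\setminus(R\Omega+z))=\tfrac12R^d\|f-f(\cdot-z/R)\|_1\ge c'R^{d-1}\min(|z|,R).
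\]
Also $\int_{|\xi|>1/R}(1-\cos\xi\cdot z)|\xi|^{-d-1}d\xi\le C\min(|z|,R)$. Indeed, the integral over all of $\R^d$ is a constant times $|z|$, and the integrand is at most $2|\xi|^{-d-1}$. Insert both bounds in (\ref{eqn:var}).
\end{proof}

\subsection{Weyl--Heisenberg ensembles}

Let $P$ be a projection of rank $N$. Then $(\pi^DN)^{-1}|\chi_P(w)|^2dw$ is a probability measure on $\C^D$, and we denote its expectation by $\bra\cdot\ket_P$. For $\Xi_{P,M}$ we have
\begin{equation}\label{eqn:mP}
m_0=1,\qquad m_r=\bra|M^{-1}w|^r\ket_P.
\end{equation}
By (\ref{eqn:chi}) and Plancherel's theorem in $w_{\rm I}$, every measurable $f\ge0$ on $\R^D$ satisfies
\begin{equation}\label{eqn:marg}
\bra f(w_{\rm R})\ket_P=\frac1N\iint f(\zeta'-\zeta)\,|P(\zeta,\zeta')|^2d\zeta\,d\zeta'.
\end{equation}

\begin{lem}\label{thm:reg}
For $r>0$, we have $\bra|w|^r\ket_P<\infty$ if and only if $\Ran P\subset Q^{r/2}$.
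\end{lem}

\begin{proof}
Let $g_1,\dots,g_N$ be an orthonormal basis of $\Ran P$, and put $\varrho=\sum_i|g_i|^2$. Then $\int|P(\zeta,\zeta')|^2d\zeta'=\varrho(\zeta)$. On a large enough ball $\B_T\subset\R^D$ the Gram matrix of the $g_i$ is at least $I/2$, so $\int_{\B_T}|P(\zeta,\zeta')|^2d\zeta'\ge\varrho(\zeta)/2$. Hence (\ref{eqn:marg}) gives
\[
\frac12\int(|\zeta|-T)_+^r\,\varrho(\zeta)\,d\zeta\le N\bra|w_{\rm R}|^r\ket_P\le2^{r+1}\int|\zeta|^r\varrho(\zeta)\,d\zeta.
\]
By (\ref{eqn:meta}) with $Sw=\ri w$, the same argument relates $w_{\rm I}$ to the functions $\widehat g_i$.
\end{proof}

\begin{lem}\label{thm:second}
If $\Ran P\subset Q^1$ and $P^\perp:=I-P$, then
\[
\bra|w_j|^2\ket_P=1+\frac2N\|P^\perp a_jP\|_2^2,\qquad j=1,\dots,D.
\]
\end{lem}

\begin{proof}
The commutator $[a_j,P]=a_jP-(a_j^*P)^*$ is a bounded operator of finite rank, and $\chi_{[a_j,P]}=-w_j\chi_P$. Thus
\[
N\bra|w_j|^2\ket_P=\|[a_j,P]\|_2^2=\|P^\perp a_jP\|_2^2+\|P^\perp a_j^*P\|_2^2.
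\]
We have $\|Pa_jP\|_2=\|Pa_j^*P\|_2$, and $\|a_j^*g\|^2-\|a_jg\|^2=\|g\|^2$ for $g\in Q^1$. So the second term on the right exceeds the first by $N$.
\end{proof}

\begin{lem}\label{thm:rank1}
Let $N=1$, and let $e\in\C^D$ be a unit vector. Then $\bra|w\cdot\overline e|^r\ket_P\ge\Gamma(1+r/2)$ for all $r>0$. If equality holds for one $r>0$, it holds for all $r>0$.
\end{lem}

\begin{proof}
Unitary maps of $\C^D$ are symplectic, so by (\ref{eqn:meta}) we may assume that $w\cdot\overline e=w_1$. Let the unit vector $g$ span $\Ran P$. The number $|w_1|^r$ is a constant multiple of the average of $|\Re(e^{\ri\phi}w_1)|^r$ over $\phi$. Hence (\ref{eqn:meta}) and (\ref{eqn:marg}) show that $\bra|w_1|^r\ket_P$ is a constant multiple of
\begin{equation}\label{eqn:two}
\int_0^{2\pi}\frac{d\phi}{2\pi}\iint|\xi|^r\,\big|(e^{\ri\phi\cN}g\otimes e^{\ri\phi\cN}g)(\zeta,\zeta')\big|^2d\zeta\,d\zeta',\qquad\xi:=\frac{\zeta_1'-\zeta_1}{\sqrt2}.
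\end{equation}
Complete $\xi$ to orthonormal coordinates $(\xi,\eta)$ of $\R^{2D}$, and expand $g\otimes g=\sum_n\psi_n(\xi)f_n(\eta)$, where $\sum_n\|f_n\|^2=1$. The oscillator on $\R^{2D}$ is rotation invariant, so it is the sum of the oscillators in $\xi$ and in $\eta$. Therefore
\[
e^{\ri\phi\cN}g\otimes e^{\ri\phi\cN}g=\sum_ne^{\ri n\phi}\psi_n\otimes U_\phi f_n,
\]
where $U_\phi$ is a unitary acting on $\eta$ only. It drops out on integration over $\eta$. By Parseval's identity in $\phi$, applied first with $|\xi|^r$ truncated, (\ref{eqn:two}) equals $\sum_n\|f_n\|^2\int|\xi|^r\psi_n^2\,d\xi$. The constant is fixed by the case $g=G$, in which $\|f_0\|=1$. We obtain
\[
\bra|w_1|^r\ket_P=\Gamma(1+r/2)\sum_{n=0}^\infty\|f_n\|^2\beta_n,\qquad
\beta_n:=\frac{\int|\xi|^r\psi_n^2\,d\xi}{\int|\xi|^r\psi_0^2\,d\xi}.
\]
By (\ref{eqn:Mehler}),
\[
\sum_{n=0}^\infty\beta_nu^n=\frac1{1-u}\Big(\frac{1+u}{1-u}\Big)^{r/2}
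=\frac1{1-u}\exp\Big\{r\Big(u+\frac{u^3}3+\frac{u^5}5+\cdots\Big)\Big\}.
\]
So $\beta_0=1$ and $\beta_n\ge1+r$ for $n\ge1$. The inequality follows. Equality means $\|f_0\|=1$, a condition which does not involve $r$.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{thm:normal}}

\noindent\textit{Step 1: cycle products.}
Write $x\sim y$ if $K(x,y)\ne0$. This relation is translation invariant, and it holds whenever $|x-y|$ is small enough. Thus it makes $\R^d$ a connected graph. For a closed path $x_1\sim\cdots\sim x_n\sim x_{n+1}=x_1$ put
\[
Z(t):=\prod_{i=1}^nK(x_i+t,x_{i+1}+t).
\]
We show by induction on $n$ that $Z$ is constant. Its modulus is constant, and the claim is clear for $n\le2$.

Let $n\ge3$. Suppose that $x_i\sim x_j$ for two distinct indices which are not cyclically consecutive. Then $Z(t)|K(x_i,x_j)|^2$ is the product of the corresponding functions of two shorter closed paths, and so $Z$ is constant. If there are no such indices, the only permutations contributing to the determinant (\ref{eqn:minors}) are the two cyclic shifts and the products of disjoint transpositions of cyclically consecutive indices. The latter, including the identity, give terms independent of $t$. The former give $2(-1)^{n-1}\Re Z(t)$. So $\Re Z$ is constant, and $Z(t)\in\{Z(0),\overline{Z(0)}\}$. Since $Z$ is continuous on $\R^d$, it is constant.

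\medskip\noindent\textit{Step 2: the normal form.}
For $x\sim y$ let $r_t(x,y):=K(x+t,y+t)/K(x,y)$. This lies in the unit circle $\T$, and its product along any closed path is $1$. So the product $\sigma(t,x)$ of $r_t$ along a path from $x$ to $0$ does not depend on the path, and
\begin{equation}\label{eqn:gauge}
K(x+t,y+t)=\sigma(t,x)K(x,y)\overline{\sigma(t,y)},\qquad\sigma(t,0)=\sigma(0,x)=1.
\end{equation}
The function $\sigma$ is jointly continuous, since $\sigma(t,x)=r_t(x,x_0)\sigma(t,x_0)$ for $x$ near $x_0$. By connectedness, the first identity in (\ref{eqn:gauge}) determines the $\T$-valued function $\sigma(t,\cdot)$ up to a constant factor. Translating by $t$ and then by $s$, and finding the factor at $x=0$, we get
\[
\sigma(s,t+x)\sigma(t,x)=\sigma(s,t)\sigma(s+t,x).
\]
This says that $(s,u)(t,v):=(s+t,uv\sigma(s,t))$ is a group law on $\R^d\times\T$, with $\T$ central. Its commutator $\sigma(s,t)/\sigma(t,s)$ is a continuous alternating bicharacter of $\R^d$. It therefore equals $e^{-2\ri B(s,t)}$ for a real alternating bilinear form $B$.

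The cocycle $\sigma e^{\ri B}$ is symmetric, so it defines in the same way a locally compact abelian group. By Pontryagin duality, the identity character of the closed subgroup $\T$ extends to a continuous character $(s,u)\mapsto u\,b(s)$ of that group. This means that
\[
\sigma(s,t)=e^{-\ri B(s,t)}\frac{b(s)b(t)}{b(s+t)}.
\]
By (\ref{eqn:gauge}), $K(x,y)=\sigma(y,x-y)K(x-y,0)$. This is (\ref{eqn:normal}) with $\kappa(z)=b(z)K(z,0)$. If $K$ is real, then $\sigma$ is continuous with values $\pm1$, so $\sigma=1$ and $B=0$.

\medskip\noindent\textit{Step 3: a field of projections.}
If $m_0<1$, then $\Xi$ is not hyperuniform, and (\ref{eqn:log}) follows from (\ref{eqn:var}). So assume $m_0=1$. The factor $b$ does not affect the correlation functions, and we drop it. Assertions (i) and (ii) are invariant under invertible linear changes of variables. We may thus assume that
\[
\R^d=\C^m\times\R^\ell,\qquad B((w,\eta),(w',\eta'))=\Im(w\cdot\overline{w'}),
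\]
where $\ell$ is the dimension of the radical of $B$.

Since $\kappa\in L^2$, the map $x\mapsto K(\cdot,x)$ is continuous into $L^2$. Hence the positive operator $K-K^2$ has a continuous kernel. Its diagonal is $\rho(1-m_0)=0$, so this kernel vanishes identically. In particular,
\begin{equation}\label{eqn:repro}
\kappa(x)=\int_{\R^d}\kappa(y)\overline{K(y,x)}\,dy.
\end{equation}
By Section \ref{sec:Weyl} and Plancherel's theorem in $\eta$, the formula
\begin{equation}\label{eqn:field}
f(w,\eta)=c_*\int_{\R^\ell}e^{\ri\theta\cdot\eta}\chi_{A(\theta)}(w)\,d\theta,\qquad c_*:=\pi^{-m}(2\pi)^{-\ell},
\end{equation}
understood in $L^2$, is a bijection between functions $f\in L^2(\R^d)$ and square integrable fields $A(\theta)$ of Hilbert--Schmidt operators on $L^2(\R^m)$. It satisfies $\|f\|^2=c_*\int\|A(\theta)\|_2^2\,d\theta$. Here $L^2(\R^0)=\C$, and there is no integral if $\ell=0$.

Let $A$ be the field of $\kappa$. The relation $\kappa(-z)=\overline{\kappa(z)}$ gives $A(\theta)^*=A(\theta)$ almost everywhere. By (\ref{eqn:CCR}), the field of $K(\cdot,x)$ for $x=(w,\eta)$ is $e^{-\ri\theta\cdot\eta}A(\theta)W(w)^*$. So (\ref{eqn:repro}) reads
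\[
\kappa(w,\eta)=c_*\int_{\R^\ell}e^{\ri\theta\cdot\eta}\chi_{A(\theta)^2}(w)\,d\theta,
\]
with an absolutely convergent integral. Integrate this formula and (\ref{eqn:field}) against test functions of $w$ from a countable set dense in $L^2(\C^m)$. Uniqueness of the Fourier transform on $L^1(\R^\ell)+L^2(\R^\ell)$ then gives $A(\theta)^2=A(\theta)$ almost everywhere. Thus $A(\theta)$ is an orthogonal projection, and $N(\theta):=\rank A(\theta)$ satisfies
\[
c_*\int_{\R^\ell}N(\theta)\,d\theta=\|\kappa\|^2=\rho.
\]
If $\ell=0$, then $\kappa=\pi^{-m}\chi_P$ for a single nonzero projection $P$ of finite rank. This proves (i).

\medskip\noindent\textit{Step 4: the degenerate case.}
Let $\ell\ge1$ and $\xi=(\xi',\xi'')\in\R^{2m}\times\R^\ell$. By (\ref{eqn:CCR}), conjugating an operator by $W(v)$ multiplies its function $\chi$ by $e^{2\ri\Im(w\cdot\overline v)}$. So the field of $e^{\ri\xi\cdot z}\kappa(z)$ is $W(v)A(\theta-\xi'')W(v)^*$, for a suitable $v$ depending on $\xi'$. Two projections of finite rank satisfy
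\[
\|P-P'\|_2^2=\rank P+\rank P'-2\tr(PP')\ge|\rank P-\rank P'|.
\]
Hence, by Lemma \ref{thm:shift}, for $|\xi|\le1$,
\[
\widehat S(\xi)=\frac1{2\rho}\int|1-e^{\ri\xi\cdot z}|^2|\kappa(z)|^2dz
\ge\frac{c_*}{2\rho}\int|N(\theta)-N(\theta-\xi'')|\,d\theta\ge c|\xi''|.
\]
The integral of $|\xi''||\xi|^{-d-1}$ over $1/R<|\xi|<1$ is a positive constant times $\log R$. Lemma \ref{thm:window} now gives (\ref{eqn:log}). \qed

\subsection{Proof of Theorem \ref{thm:class}}

An alternating form on a space of odd dimension is degenerate, as is $B=0$. So (ii) follows from Proposition \ref{thm:normal}.

In (i), (a) clearly implies (b). Assume (b). Lemma \ref{thm:ball} gives $m_0=1$ and $m_1<\infty$. By Proposition \ref{thm:normal}, $B$ is nondegenerate, so $d$ is even and $\Xi$ has the law of some $\Xi_{P,M}$. Then (\ref{eqn:mP}) and Lemma \ref{thm:reg} give $\Ran P\subset Q^{1/2}$, which is (c). Conversely, (c) gives $m_0=1$ and $m_1<\infty$ by the same two facts, and (a) follows from Lemma \ref{thm:ball}.

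Part (iii) follows from (\ref{eqn:mP}), Lemma \ref{thm:reg} with $r=2n+1$, and Lemma \ref{thm:ball} (ii). \qed

\subsection{Proof of Theorem \ref{thm:ext} (i)}

The limit exists by Lemma \ref{thm:ball}, and we may assume that it is finite. By Theorem \ref{thm:class} we can take $K=K_{P,M}$ with $\Ran P\subset Q^{1/2}$. Fix any orthonormal real coordinates $z^{(1)},\dots,z^{(d)}$, and put $h_j:=\int|z^{(j)}|p(z)\,dz$. We shall prove that
\begin{equation}\label{eqn:prod}
\rho\prod_{j=1}^dh_j\ge\Big(\frac2{e^2}\Big)^d.
\end{equation}

\noindent\textit{Step 1: reduction to matrices.}
For $g\in Q^{1/2}$ we have $\|W(w)g-g\|^2=O(|w|)$ as $w\to0$. This follows from $|e^{\ri t}-1|^2\le2|t|$, applied to $g$ for the modulation and to $\widehat g$ for the translation. For an orthonormal basis $(g_i)$ of $\Ran P$, it gives
\[
\Re\chi_P(w)=N-\frac12\sum_i\|W(w)g_i-g_i\|^2=N-O(|w|).
\]
So there is a constant $C$ with the following property. If $\delta>0$ is small and $\varepsilon:=C\delta$, then $|K(x,y)|^2\ge(1-\varepsilon)\rho^2$ whenever $x$ and $y$ lie in a cube of side $\delta$.

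Divide $\Lambda=[0,J\delta)^d$, $J\in\N$, into cubes $\Lambda_\nu$ of side $\delta$, indexed by $\nu\in\{1,\dots,J\}^d$. Put $T_\nu:=K1_{\Lambda_\nu}K\ge0$. Since $K$ is a projection,
\[
\tr T_\nu=\rho\delta^d,\qquad\tr(T_\nu T_{\nu'})=\int_{\Lambda_\nu\times\Lambda_{\nu'}}|K(x,y)|^2dx\,dy.
\]
The largest eigenvalue of $T_\nu$ is at least $\tr T_\nu^2/\tr T_\nu\ge\gamma:=(1-\varepsilon)\rho\delta^d$. Let $E_\nu$ be $\gamma$ times the rank one projection onto a corresponding eigenvector, so that $0\le E_\nu\le T_\nu$. Define
\[
A:=\sum_\nu E_\nu,\qquad\tau:=\tr A=(1-\varepsilon)\rho\,\vol(\Lambda),\qquad E^{(j)}_a:=\sum_{\nu:\,\nu_j=a}E_\nu.
\]
These operators live on a common space of dimension at most $J^d$. Moreover $0\le A\le T:=K1_\Lambda K\le I$.

\medskip\noindent\textit{Step 2: the entropy inequalities.}
Write $H(X):=-\tr(X\log X)$, and note that $H(A)\ge0$. Lemmas \ref{thm:SSA} and \ref{thm:line} in the Appendix give
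\begin{equation}\label{eqn:ent}
-\tau\log\gamma=\sum_\nu H(E_\nu)\le\sum_{j=1}^d\sum_{a=1}^JH(E_a^{(j)})\le2dH(A)+\tau\sum_{j=1}^d\log\frac{e^2\Phi_j}{\tau},
\end{equation}
where $\Phi_j:=\frac12\sum_{a,a'}(|a-a'|+1)\tr(E^{(j)}_aE^{(j)}_{a'})$. We have $\tr(E_\nu E_{\nu'})\le\tr(T_\nu T_{\nu'})$. Also $\delta(|\nu_j-\nu_j'|+1)\le|x^{(j)}-y^{(j)}|+2\delta$ for $x\in\Lambda_\nu$ and $y\in\Lambda_{\nu'}$. Consequently
\[
\Phi_j\le\frac{\rho\,\vol(\Lambda)}{2\delta}(h_j+2\delta).
\]
When this is inserted in (\ref{eqn:ent}), the powers of $\delta$ cancel, and
\begin{equation}\label{eqn:almost}
(1-\varepsilon)\rho\prod_{j=1}^d\frac{e^2(h_j+2\delta)}{2(1-\varepsilon)}\ge\exp\Big(-\frac{2dH(A)}{\tau}\Big).
\end{equation}

\noindent\textit{Step 3: the error term.}
Since $\tr T^2-\tr A^2=\tr\{(T-A)(T+A)\}\le2\tr(T-A)$, we have
\[
\tr(A-A^2)\le\tr(T-T^2)+\tr(T-A)=\var[\Xi(\Lambda)]+\varepsilon\rho\,\vol(\Lambda).
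\]
For $0\le u\le1$ and $0<\vartheta\le1/2$,
\[
-u\log u\le2\log(1/\vartheta)\,u(1-u)+\vartheta.
\]
For $u\ge\vartheta$ this holds because $-\log u/(1-u)$ is decreasing. For $u<\vartheta$ it holds because $u\log(\vartheta/u)\le\vartheta$. Apply it with $\vartheta=\delta^{d+1}$ to the at most $\vol(\Lambda)\delta^{-d}$ nonzero eigenvalues of $A$. By (\ref{eqn:var}), $\var[\Xi(\Lambda)]=o(\vol(\Lambda))$ as $J\to\infty$. Hence
\[
\limsup_{J\to\infty}\frac{H(A)}{\vol(\Lambda)}\le2(d+1)\rho\,\varepsilon\log\frac1\delta+\delta.
\]
The right side tends to $0$ with $\delta$, because $\varepsilon=C\delta$. Letting first $J\to\infty$ and then $\delta\to0$ in (\ref{eqn:almost}), we obtain (\ref{eqn:prod}).

\medskip\noindent\textit{Step 4: averaging over the coordinates.}
By (\ref{eqn:prod}) and the arithmetic--geometric mean inequality,
\[
\frac1d\sum_{j=1}^dh_j\ge\frac2{e^2}\rho^{-1/d}=\frac{2\sqrt\pi}{e^2}.
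\]
Average this over all orthonormal coordinates with the Haar measure. The mean of $|z^{(j)}|$ is $|z|\,\Gamma(D)/\{\sqrt\pi\,\Gamma(D+1/2)\}$, so the mean of $h_j$ is $\mu_0/\sqrt\pi$. Thus $\mu_0\ge2\pi/e^2$, which is (\ref{eqn:C0}). \qed

\subsection{Proof of Theorem \ref{thm:ext} (ii) and (iii)}

Let $\Xi=\Xi_{P,M}$ have density $\pi^{-D}$, so that $|\det M|=1/N$. By Williamson's theorem \cite{Wil36}, a symplectic map brings any positive definite real quadratic form on $\C^D$ to the form $\sum_j\lambda_j|w_j|^2$ with $\lambda_j>0$. By (\ref{eqn:meta}), such a map can be absorbed in a unitary conjugation of $P$ without changing the process. We may therefore assume that
\begin{equation}\label{eqn:Wil}
|M^{-1}w|^2=\sum_{j=1}^D\lambda_j|w_j|^2,\qquad\prod_{j=1}^D\lambda_j=N.
\end{equation}
A process congruent to $\Xi_{\sH_D}$ has $\mu_k=1$ for all $k$. It remains to prove the inequalities and the necessity of congruence for equality.

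\medskip\noindent\textit{Rank one.}
Let $de$ be the uniform probability measure on the unit sphere of $\C^D$, and let $r>0$. By unitary invariance, $\int|z\cdot\overline e|^rde$ is a constant times $|z|^r$. Integration against $\pi^{-D}e^{-|z|^2}$ shows that the constant is $\Gamma(1+r/2)\Gamma(D)/\Gamma(D+r/2)$. Apply this with $z_j=\sqrt{\lambda_j}\,w_j$, and use Lemma \ref{thm:rank1} for the direction of $(\sqrt{\lambda_j}\,e_j)_j$. We get
\[
\frac{\Gamma(D)\,m_r}{\Gamma(D+r/2)}\ge\int\Big(\sum_j\lambda_j|e_j|^2\Big)^{r/2}de
\ge\int\exp\Big(\frac r2\sum_j|e_j|^2\log\lambda_j\Big)de\ge1.
\]
The last two steps are Jensen's inequality, together with $\sum_j\log\lambda_j=0$. The case $r=2k+1$ is $\mu_k\ge1$.

Suppose that equality holds. Strict concavity of the logarithm in the middle step forces all $\lambda_j$ to be equal, and hence equal to $1$. So $M$ is orthogonal. Equality must also hold in Lemma \ref{thm:rank1} for almost every $e$, and then it holds for $r=2$ as well. Integration over $e$ gives $\bra|w|^2\ket_P=D$. By Lemmas \ref{thm:reg} and \ref{thm:second}, the window function $g$ lies in $Q^1$ and satisfies $a_jg=v_jg$ for all $j$, with some $v\in\C^D$. The solutions of these differential equations are the multiples of $W(v)G$. Thus $\chi_P(w)=e^{2\ri\Im(w\cdot\overline v)}e^{-|w|^2/2}$. The first factor cancels in all correlation functions, so $\Xi$ is congruent to $\Xi_{\sH_D}$.

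\medskip\noindent\textit{Unions of Landau levels.}
Let $P=\sum_{l\in\mathcal I}\Pi_l$ with $n=\max\mathcal I$. Here $\lambda_j=N^{1/D}$ for all $j$. The case $n=0$ is $\Xi_{\sH_D}$, so let $n\ge1$. By (\ref{eqn:Lag}), $\chi_P(w)=e^{-|w|^2/2}q(|w|^2)$, where the polynomial $q$ has degree $n$ and leading coefficient $(-1)^n/n!$. Put $s=k+1/2$. The difference $q-L_n^{(D+s-1)}$ has degree less than $n$, so orthogonality gives
\[
\mu_k=\frac{N^{s/D-1}}{\Gamma(D+s)}\int_0^\infty q(t)^2t^{D+s-1}e^{-t}dt
\ge N^{s/D-1}\prod_{i=1}^n\Big(1+\frac{D+s-1}{i}\Big).
\]
On the other hand,
\[
N\le\binom{n+D}{n}=\prod_{i=1}^n\Big(1+\frac Di\Big).
\]
For $k\ge1$ we have $s>1$, and so $\mu_k>N^{s/D}\ge1$. For $k=0$, Bernoulli's inequality gives
\[
1+\frac{D-1/2}{i}>\Big(1+\frac Di\Big)^{1-1/(2D)},
\]
and hence $\mu_0>1$. This completes the proof of (iii).

\medskip\noindent\textit{The second coefficient for arbitrary rank.}
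Let $\Xi$ be in Class I. By Theorem \ref{thm:class} it is a Weyl--Heisenberg ensemble. By Lemma \ref{thm:ball} the limit $C_1$ exists, and (\ref{eqn:C1}) is the inequality $\mu_1\ge1$. The case $N=1$ has been settled, so it is enough to show that $\mu_1>1$ when $N\ge2$.

We may assume that $\mu_1<\infty$, so that $\Ran P\subset Q^1$. Lemma \ref{thm:second} and (\ref{eqn:Wil}) give $m_2\ge\sum_j\lambda_j\ge DN^{1/D}$. Using H\"older's inequality and $\Gamma(D+1/2)\le\sqrt D\,\Gamma(D)$, we conclude that
\[
m_3\ge m_2^{3/2}\ge D^{3/2}\,2^{3/(2D)}>D^{3/2}\Big(1+\frac1{2D}\Big)\ge\frac{\Gamma(D+3/2)}{\Gamma(D)}.
\]
Thus $\mu_1>1$, and (ii) is proved. \qed

\appendix
\section{Entropy Inequalities for Matrices}\label{sec:entropy}

All operators in this appendix act on a finite-dimensional Hilbert space $\mathcal H$. For $X\ge0$ we put $H(X)=-\tr(X\log X)$. We use three classical results; see \cite{Car10}.
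\begin{itemize}
\item \textit{Klein's inequality}: $H(X)\le-\tr(XY)+\tr e^Y-\tr X$ for $X\ge0$ and Hermitian $Y$.
\item The \textit{Golden--Thompson inequality}: $\tr e^{Y+Y'}\le\tr(e^Ye^{Y'})$ for Hermitian $Y,Y'$.
\item \textit{Strong subadditivity} \cite{LR73}: a density matrix $\varrho_{123}$ on a triple tensor product and its partial traces satisfy $H(\varrho_{123})+H(\varrho_3)\le H(\varrho_{13})+H(\varrho_{23})$.
\end{itemize}

\begin{lem}\label{thm:SSA}
Let $E_\nu\ge0$ for $\nu\in\{1,\dots,J\}^d$. Put $A=\sum_\nu E_\nu$ and $E_a^{(j)}=\sum_{\nu:\,\nu_j=a}E_\nu$. Then
\[
\sum_\nu H(E_\nu)+(d-1)H(A)\le\sum_{j=1}^d\sum_{a=1}^JH(E_a^{(j)}).
\]
\end{lem}

\begin{proof}
Since $H(cX)=cH(X)-c\log c\cdot\tr X$, the inequality is unchanged when all $E_\nu$ are multiplied by $c>0$. So assume $\tr A=1$. Consider the density matrix $\bigoplus_\nu E_\nu$ on $(\C^J)^{\otimes d}\otimes\mathcal H$. Apply strong subadditivity $d-1$ times, always with $\mathcal H$ as the third factor, to split off the factors $\C^J$ one at a time.
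\end{proof}

The next lemma bounds the entropy along one axis by a mean distance. It is a matrix version of the fact that the logistic distribution has the largest entropy for a given mean absolute difference.

\begin{lem}\label{thm:line}
Let $E_1,\dots,E_J\ge0$, $A=\sum_aE_a$ and $\tau=\tr A>0$. Put $\Phi=\frac12\sum_{a,a'}(|a-a'|+1)\tr(E_aE_{a'})$. Then
\[
\sum_{a=1}^JH(E_a)\le2H(A)+\tau\log\frac{e^2\Phi}{\tau}.
\]
\end{lem}

\begin{proof}
By continuity we may assume that every $E_a$ is positive definite. Let $X(s)$, $0\le s\le J$, be the piecewise linear path with $X(0)=0$ and $X'(s)=E_a$ on $(a-1,a)$. Then $X(J)=A$, and both $X(s)$ and $A-X(s)$ are positive definite for $0<s<J$. Apply Klein's inequality with
\[
Y=\log X+\log(A-X)+\log(\tau/\Phi)\,I,
\]
and then the Golden--Thompson inequality. This gives
\[
H(X')\le-\tr(X'\log X)-\tr\{X'\log(A-X)\}+\Big(\log\frac\Phi\tau-1\Big)\tr X'+\frac\tau\Phi\tr\{X(A-X)\}.
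\]
We integrate over $(0,J)$. The left side gives $\sum_aH(E_a)$. Since $\frac{d}{ds}\tr(X\log X-X)=\tr(X'\log X)$, and likewise for $A-X$, each of the first two terms on the right gives $H(A)+\tau$. The third gives $\tau\log(\Phi/\tau)-\tau$. The fourth gives at most $\tau$, because
\[
\int_0^J\tr\{X(A-X)\}\,ds=\frac12\int_0^J\!\!\int_0^J|s-s'|\tr\{X'(s)X'(s')\}\,ds\,ds'\le\Phi.
\]
The sum of these contributions is the asserted bound.
\end{proof}

\end{document}
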